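# A Sparse Difference of Precision Matrices: Linear Programming Is Optimal in Polynomial Time but Not Minimax

Claude

*Autonomous unpublished manuscript*

**Abstract.** When sets of normal observations are classified, the covariance of a set enters the optimal rule through the difference $\nabla$ of two $p\times p$ precision matrices. The CLIPS classifier of Ren, Jung and Qiao estimates $\nabla$ by linear programming and thresholding. Its theory assumes that $\nabla$ is sparse, say with $dp$ nonzero entries, and that each precision matrix has matrix $\ell_1$ norm at most $M$. With $n$ observations per class and $\lambda=\sqrt{(\log p)/n}$, the known bound on the squared Frobenius error per row is $dM^4\lambda^2$. We determine how far this bound can be improved when $p$ is polynomially larger than $nM^2$. The minimax rate is $\min\{(d+M^2)\lambda^2,M\lambda\}$. A retuned linear program attains $\min\{dM^2\lambda^2,M\lambda\}$, and under the planted clique hypothesis no polynomial-time estimator improves on this by any power of $n$. Thus the sparsity of the difference and the density of the individual matrices have additive statistical costs but multiplicative computational costs.

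## 1. Introduction

Many classification tasks attach one label to a whole set of observations, such as the nuclei in a tissue sample. A set has an empirical covariance, which can separate classes whose means agree. Ren, Jung and Qiao (2022) showed that for two normal classes the Bayes rule weights this covariance by $\nabla=\Sigma_2^{-1}-\Sigma_1^{-1}$. Their CLIPS classifier estimates each precision matrix by the CLIME linear program (Cai, Liu and Luo, 2011) and thresholds the difference.

An attraction of this method is that only the difference has to be sparse. The precision matrices may be dense, provided that their matrix $\ell_1$ norms are at most some $M$. Suppose that $\nabla$ has $s_q=dp$ nonzero entries and that each class supplies $n$ observations. Theorem 3 of Ren et al. (2022) then bounds the squared Frobenius error per row by a multiple of $dM^4(\log p)/n$. Since $M$ grows as the matrices become denser, we ask how much of this bound is unavoidable.

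The answer depends on the computation allowed. The table gives the rates, with $\lambda=\sqrt{(\log p)/n}$. Its last column takes $d=M^2=n^{1/3}$ and $p=n^2$, and omits logarithms.

| | Squared error per row | Example |
|---|---|---|
| Bound of Ren et al. (2022) | $dM^4\lambda^2$ | $1$ |
| Best in polynomial time, assuming planted clique | $\min\{dM^2\lambda^2,\ M\lambda\}$ | $n^{-1/3}$ |
| Minimax rate | $\min\{(d+M^2)\lambda^2,\ M\lambda\}$ | $n^{-2/3}$ |

The matrix $\nabla$ is also called a differential network. Direct estimators have been analysed under incoherence or irrepresentability conditions (Zhao, Cai and Li, 2014; Yuan et al., 2017; Jiang, Wang and Leng, 2018). Cai and Zhang (2021) obtained squared Frobenius error $s_q\lambda^2$ without an $\ell_1$ bound, when $s_q\lesssim n/\log p$ and $\|\nabla\|_F$ is bounded. Gangrade, Nazer and Saligrama (2017) gave lower bounds for detecting a change. Zhao, Ma and Kolar (2024) obtained a minimax rate under further boundedness conditions. To our knowledge, neither the optimal dependence of the Frobenius risk on a growing $M$ nor a computational lower bound for this problem was known.

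Our lower bounds start from a device of Ren et al. (2015): many undetectably small edges at a node can shift its diagonal precision entry substantially. We attach a block of about $d$ variables to the same $M\sqrt n$ other variables, by edges of size about $n^{-1/2}$ that are common to both classes. The other variables change variance between the classes. To keep the marginal law of the block fixed, every entry of $\nabla$ on the block must then have size about $M/\sqrt n$. Locating the block is a planted submatrix problem.

One block contributes too little to the Frobenius norm. About $p/d$ blocks are needed, and they interact because they must share neighbours. The main step of the paper inserts one unknown block among many known ones so that no estimator can tell which was inserted. The use of planted clique follows Berthet and Rigollet (2013) and Ma and Wu (2015). The closest earlier reduction is that of Gao, Ma and Zhou (2017), for a single pair of sparse canonical directions.

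Section 2 sets up the problem, Section 3 defines two estimators, and Section 4 states the results. All proofs are in the supplementary material that follows.

## 2. The Quadratic Coefficient in Set Classification

### 2.1 Model and Parameter Space

In the model of Ren et al. (2022) there are $N$ training sets of typical size $m_0$. Given the labels and set sizes, the observations in class $k=1,2$ are independent $N(\mu_k,\Sigma_k)$ vectors. We condition on these quantities and take $n$ observations in each class, so that $n$ plays the role of $Nm_0$. The means are arbitrary in our upper bounds and zero in our lower bounds. Write $\Omega_k=\Sigma_k^{-1}$ and $\nabla=\Omega_2-\Omega_1$.

For a vector or matrix, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms, and $\|\cdot\|$ is the Euclidean or spectral norm. The largest $\ell_1$ norm of a column of $A$ is denoted by $\|A\|_{\ell_1}$.

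**Condition 1.** The eigenvalues of $\Omega_1$ and $\Omega_2$ lie in $[C_e^{-1},C_e]$, where $C_e\ge3$ is fixed.

**Condition 2.** For $k=1,2$, $\|\Omega_k\|_{\ell_1}\le M$. The matrix $\nabla$ has at most $s_q=dp$ nonzero entries.

Let $\Theta$ be the set of pairs $(\Omega_1,\Omega_2)$ satisfying these conditions. It is the parameter space of Theorem 3 of Ren et al. (2022), where $M$ is written $C_{\ell1}$. The risk of an estimator is
$$R(\hat\nabla)=\sup_\Theta\ p^{-1}\mathbb E\|\hat\nabla-\nabla\|_F^2 .$$
We work in the following high-dimensional regime.

**Condition 3.** We have $d\ge1$, $M\ge4$, $M^2(\log p)^3\le n$, and $nM^2\le p^{1-\gamma}$ for a fixed $\gamma>0$.

The third inequality says that $M\lambda\log p\le1$. The positive constants $c,C$ depend only on $C_e$ and $\gamma$, and $n$ is always taken sufficiently large. Put
$$\psi_{\rm stat}=\min\{(d+M^2)\lambda^2,\ M\lambda\},\qquad \psi_{\rm poly}=\min\{dM^2\lambda^2,\ M\lambda\}.$$

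### 2.2 Polynomial-time Estimators

Algorithms may be randomized and are given $(n,p,d,M)$. As in Brennan, Bresler and Huleihel (2018), real arithmetic, standard functions and draws from standard distributions have unit cost.

Let $G(\nu,1/2)$ be the Erdős–Rényi graph on $\nu$ vertices. Let $G(\nu,1/2,\kappa)$ be that graph with a clique added on $\kappa$ uniformly chosen vertices.

**Hypothesis PC.** Along any sequence with $\nu\to\infty$ and $\limsup\log\kappa/\log\nu<1/2$, the sum of the two error probabilities of any polynomial-time test between $G(\nu,1/2)$ and $G(\nu,1/2,\kappa)$ has limit inferior at least $1/2$.

Only Theorem 4 uses this hypothesis.

## 3. Methodologies

Let $\hat\Sigma_k$ be the unbiased sample covariance matrix of class $k$. The constants $C_1,C_2$ below are sufficiently large. An estimator is set to zero if its constraints are infeasible.

### 3.1 Separate Estimation via Linear Programming

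The $j$th column of the CLIME estimator $\tilde\Omega_k$ solves
$$\min\|w\|_1\quad\text{subject to}\quad\|\hat\Sigma_kw-e_j\|_\infty\le C_1\lambda. \tag{3.1}$$
Form $\tilde\Omega_2-\tilde\Omega_1$. If $dM\lambda\le1$, set to zero its entries of magnitude at most $4C_1M\lambda$; otherwise do not threshold. Finally clip the entries to $[-C_e,C_e]$, and call the result $\tilde\nabla$.

The main change from CLIPS is that both tuning levels are smaller by a factor of $M$. That the level in (3.1) need not grow with $M$ is known from Cai, Liu and Zhou (2016).

### 3.2 A Joint Approach

Constraint (3.1) examines the residual $\hat\Sigma_k\Omega-I$ one entry at a time, so it misses a submatrix of small entries with aligned signs. We examine such submatrices as well. Choose any $(\hat\Omega_1,\hat\Omega_2)\in\Theta$ such that, for $k=1,2$,
$$|u^\top(\hat\Sigma_k\hat\Omega_k-I)v|\le C_2\lambda\,(M\|v\|+\|v\|_1) \tag{3.2}$$
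for all $v\in\mathbb R^p$ and all $u$ with $\|u\|_1\le M$ and $\|u\|\le C_e$. Set $\nabla^*=\hat\Omega_2-\hat\Omega_1$. This estimator is not claimed to be computationally efficient.

## 4. Theoretical Properties

We begin with the two upper bounds.

**Theorem 1.** *Suppose Conditions 1–3 hold. Then $R(\tilde\nabla)\le C\psi_{\rm poly}$. If $dM\lambda\le1$, then with probability $1-O(p^{-2})$,*
$$\|\tilde\nabla-\nabla\|_F\le C\sqrt{s_q}\,M\lambda,\qquad\|\tilde\nabla-\nabla\|_1\le Cs_qM\lambda .$$

The joint estimator replaces the product $dM^2$ by a sum.

**Theorem 2.** *Suppose Conditions 1–3 hold. Then $R(\nabla^*)\le C\psi_{\rm stat}$.*

The next two theorems show that both bounds are optimal, in different senses.

**Theorem 3.** *Suppose Condition 3 holds. Every estimator satisfies $R(\hat\nabla)\ge c\,\psi_{\rm stat}$. Hence $\inf_{\hat\nabla}R(\hat\nabla)\asymp\psi_{\rm stat}$.*

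**Theorem 4.** *Assume Hypothesis PC. Let $n\to\infty$ along a sequence satisfying Condition 3 and $\log p=O(\log n)$. For every $\epsilon>0$ and every polynomial-time estimator $\hat\nabla$, for all large $n$,*
$$R(\hat\nabla)\ge n^{-\epsilon}\psi_{\rm poly},\qquad \sup_\Theta\mathbb E\|\hat\nabla-\nabla\|_1\ge n^{-\epsilon}\min\{s_qM\lambda,\ p\}.$$

**Remark 1.** When $dM\lambda\le1$, the ratio $\psi_{\rm poly}/\psi_{\rm stat}$ is of order $\min(d,M^2)$. If also $d\ge M^2$, the minimax rate is $d\lambda^2$, so the density of the precision matrices has no statistical cost. A polynomial-time estimator still pays the factor $M^2$. The bound applies to direct estimators of $\nabla$ as well as to those that estimate the two matrices separately.

**Remark 2.** The high-probability bounds in Theorem 1 do not use $d\ge1$. If $s_q<p$ and $nM^2\le s_q^{1-\gamma}$, apply Theorem 3 in dimension $s_q$ and append independent coordinates. The worst-case expected squared Frobenius error is then at least $cs_qM^2(\log s_q)/n$. In this range the rate in Theorem 1 is therefore optimal among all estimators whenever $\log s_q\asymp\log p$.

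Both lower bounds rest on one proposition, which converts an accurate estimator of $\nabla$ into a method for a planted submatrix problem. Put $r=\lfloor p/2\rfloor$ and $\sigma=1/(6\sqrt n)$. Let $a>0$, let $q,s_u,s_v$ be positive integers, and put $\rho=a^2s_us_v$. We require
$$s_u\le\min(2d,q),\quad q\le n,\quad s_v\le r,\quad a\le\lambda,\quad as_v\le M/4,\quad(\rho+as_u)\log p\le\tfrac1{10}. \tag{4.1}$$
The large errors of an estimator are counted by
$$\mathcal N=\#\{(i,j):|\hat\nabla_{ij}-\nabla_{ij}|\ge a^2s_v/6\}.$$

**Proposition 1.** *Suppose Condition 3 and (4.1) hold, and $\sup_\Theta\mathbb E\mathcal N\le ps_u/2400$. Then there is a randomized procedure with the following property. Let $u\in\{0,\pm1\}^q$ and $v\in\{0,\pm1\}^r$ be any vectors with $s_u$ and $s_v$ nonzero entries. The procedure receives*
$$Y=a\,vu^\top+\sigma Z, \tag{4.2}$$
*where $Z$ has independent $N(0,1)$ entries, and returns a $q\times q$ matrix $\hat U$. With probability at least $0.9$, the columns of $\hat U$ and $uu^\top$ indexed by ${\rm supp}(u)$ differ in at most $s_u^2/10$ entries in total.*

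*The procedure calls $\hat\nabla$ once and otherwise runs in time polynomial in $p$. It uses two numbers $\tau_1,\tau_2\in[0,2]$, which are multiples of $1/r$ and do not depend on $(u,v)$.*

**Remark 3.** These results concern the quadratic coefficient and do not give lower bounds on classification risk. The range $p\le nM^2$ is not covered. Theorem 4 is conditional and leaves a factor $n^\epsilon$, whereas Theorems 2 and 3 are unconditional and match up to constants.

## Supplementary Material

### S1. Technical Lemmas

Besides the inequalities of Fano, Pinsker and Efron–Stein, we use the following standard facts.

**(F1)** (Tropp, 2012.) Let $X_l$ be independent $r\times r$ matrices with $\|X_l\|\le K$. If they are positive semidefinite and $\|\sum\mathbb EX_l\|\le m$, then for $t\ge em$,
$$\mathrm{pr}\big(\|\textstyle\sum X_l\|\ge t\big)\le r(em/t)^{t/K}.$$
If instead they are centred, and $\|\sum\mathbb EX_lX_l^\top\|$ and $\|\sum\mathbb EX_l^\top X_l\|$ are at most $V$, then
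$$\mathrm{pr}\big(\|\textstyle\sum X_l\|\ge t\big)\le2r\exp\{-t^2/(2V+2Kt/3)\}.$$

**(F2)** (Davidson and Szarek, 2001.) An $i\times j$ standard normal matrix has norm above $\sqrt i+\sqrt j+t$ with probability at most $e^{-t^2/2}$.

**(F3)** A binomial or hypergeometric variable $W$ with mean $m$ satisfies $\mathbb Ee^{tW}\le\exp\{m(e^t-1)\}$; see Hoeffding (1963, Theorem 4) for the hypergeometric case. In particular, $\mathrm{pr}(W\ge2m+2\log p)\le p^{-2}$.

**(F4)** If $\Omega,\Omega'\succeq I/4$, the Kullback–Leibler divergence between the centred normal laws with these precision matrices is at most $4\|\Omega-\Omega'\|_F^2$. This is Taylor's formula for $-\frac12\log\det$.

**Lemma 1.** *Under Condition 1 and $\lambda\le1$, the following holds with probability $1-O(p^{-2})$. For $k=1,2$, for $\Delta=\hat\Sigma_k-\Sigma_k$ and $\Delta=\hat\Sigma_k\Omega_k-I$, and for all $u,v$,*
$$|u^\top\Delta v|\le C\lambda\big(\|u\|_1\|v\|+\|u\|\|v\|_1+\lambda\|u\|_1\|v\|_1\big).$$

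*Proof.* For fixed unit vectors, $u^\top\Delta v$ is distributed as a centred average of $n-1$ independent products of two normal variables with variances at most $C_e$. Bernstein's inequality (Vershynin, 2018) gives
$$\mathrm{pr}(|u^\top\Delta v|>t)\le2\exp\{-cn\min(t^2,t)\}.$$
For $i,j\le\lceil\lambda^{-2}\rceil$, take $1/4$-nets of the unit spheres on all supports of sizes $i$ and $j$. There are at most $(9p)^{i+j}$ pairs of net points. A union bound shows that, with probability $1-O(p^{-2})$,
$$|u^\top\Delta v|\le C\lambda(\sqrt i+\sqrt j)\|u\|\|v\| \tag{S.1}$$
for all such $i,j$, all $i$-sparse $u$ and all $j$-sparse $v$.

For general $u\ne0$, let $i=\lceil\min(\|u\|_1^2/\|u\|^2,\lambda^{-2})\rceil$. Split $u$ into blocks of $i$ coordinates in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $h(u)=\|u\|+\|u\|_1/\sqrt i$, and
$$h(u)\le2\|u\|+\lambda\|u\|_1,\qquad\sqrt i\,h(u)\le3\|u\|_1 .$$
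Split $v$ likewise and sum (S.1) over pairs of blocks. The result is $C\lambda(\sqrt i+\sqrt j)h(u)h(v)$, which gives the claim. ∎

### S2. Proofs of Theorems 1 and 2

Both estimators have bounded entries. The failure event of Lemma 1 therefore contributes $O(1/p)$ to the risk, which is $O(\psi_{\rm stat})$ and $O(\psi_{\rm poly})$. We work on the event of that lemma. Since $M\lambda\le1$, the true matrices satisfy the constraints (3.1) and (3.2). For any matrix $\Omega'$,
$$\Omega'-\Omega_k=\Omega_k(\hat\Sigma_k\Omega'-I)-(\hat\Sigma_k\Omega_k-I)^\top\Omega'. \tag{S.2}$$

*Proof of Theorem 1.* Minimality in (3.1) gives $\|\tilde\Omega_k\|_{\ell_1}\le M$. Hence (S.2) yields $\|\tilde\Omega_k-\Omega_k\|_\infty\le2C_1M\lambda$. The thresholded difference vanishes off the support of $\nabla$ and has error at most $8C_1M\lambda$ on it. Clipping increases no error, because $|\nabla_{ij}|\le C_e$. This settles the case $dM\lambda\le1$.

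In the other case, let $w$ be a column of $\tilde\Omega_k-\Omega_k$. Then $\|w\|_1\le2M$ and $\|\hat\Sigma_kw\|_\infty\le2C_1\lambda$. By Lemma 1,
$$C_e^{-1}\|w\|^2\le w^\top\hat\Sigma_kw+|w^\top(\hat\Sigma_k-\Sigma_k)w|\le C(M\lambda+M\lambda\|w\|+M^2\lambda^2).$$
Thus $\|w\|^2\le CM\lambda$. Summing over columns completes the proof. ∎

*Proof of Theorem 2.* Let $A$ be symmetric. Multiply (S.2), with $\Omega'=\hat\Omega_k$, by $A$ and take traces. Symmetry lets us transpose the second term, so
$$\mathrm{tr}\{(\hat\Omega_k-\Omega_k)A\}=\sum_j(\Omega_ke_j)^\top(\hat\Sigma_k\hat\Omega_k-I)Ae_j-\sum_j(\hat\Omega_ke_j)^\top(\hat\Sigma_k\Omega_k-I)Ae_j .$$
In both sums the left vector is an admissible $u$ in (3.2). Therefore
$$|\mathrm{tr}\{(\hat\Omega_k-\Omega_k)A\}|\le2C_2\lambda\big(M\sqrt p\,\|A\|_F+\|A\|_1\big). \tag{S.3}$$

First take $A=\nabla^*-\nabla$, which has at most $2dp$ nonzero entries. The traces for $k=2$ and $k=1$ differ by $\|A\|_F^2$. Hence
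$$\|A\|_F\le4C_2\lambda\sqrt p\,(M+\sqrt{2d}).$$
Next take $A=\hat\Omega_k-\Omega_k$, for which $\|A\|_1\le2pM$. Then (S.3) gives $\|A\|_F^2\le Cp(M^2\lambda^2+M\lambda)\le CpM\lambda$. Together the two bounds prove the theorem. ∎

### S3. Proof of Proposition 1

Split the coordinates into two sets $\mathcal H$ and $\mathcal T$ of size $r$. If $p$ is odd, the remaining coordinate is an independent $N(0,1)$ variable and is ignored.

**Step 1: the prior.** Let $J=\lfloor r/(2s_u)\rfloor$. Condition 3 gives $r\ge2n$, so $J\ge p/(12s_u)$.

Draw $u_1,\dots,u_J\in\{0,\pm1\}^{\mathcal T}$ uniformly, subject to having disjoint supports of size $s_u$. Independently, draw independent uniform vectors $v_1,\dots,v_J\in\{0,\pm1\}^{\mathcal H}$ with supports of size $s_v$. The pairs $(u_l,v_l)$ are exchangeable.

For numbers $\tau_1\in\mathcal I_1=[1,4/3]$ and $\tau_2\in\mathcal I_2=[1/2,4/7]$ chosen in Step 2, set
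$$B=a\sum_{l\le J}v_lu_l^\top,\qquad
\Omega_k=\begin{pmatrix}kI&B\\B^\top&I+\tau_ka^2s_v\sum_{l\le J}u_lu_l^\top\end{pmatrix},\qquad k=1,2. \tag{S.4}$$
Then $\nabla$ is block diagonal, with
$$\nabla_{\mathcal{HH}}=I,\qquad\nabla_{\mathcal{TT}}=-\theta\sum_lu_lu_l^\top,\qquad\theta=(\tau_1-\tau_2)a^2s_v\ge a^2s_v/3. \tag{S.5}$$
It has $r+Js_u^2\le r+rd\le dp$ nonzero entries.

Let $\mathcal G$ be the event that $\|B\|\le1/2$ and that each coordinate of $\mathcal H$ belongs to at most $s_v/s_u+2\log p$ of the supports of the $v_l$. We have $BB^\top=a^2s_u\sum_lv_lv_l^\top$. Its summands have norm $\rho$, and its mean is $(J\rho/r)I$. Hence (F1), (F3) and (4.1) give $\mathrm{pr}(\mathcal G)=1-o(1)$.

On $\mathcal G$, the eigenvalues of $\Omega_k$ lie in $[1/2,5/2]$. A column indexed by $\mathcal H$ has $\ell_1$ norm at most $2+as_v+2as_u\log p\le M$. A column indexed by $\mathcal T$ has $\ell_1$ norm at most $1+2\rho+as_v\le M$. Thus $(\Omega_1,\Omega_2)\in\Theta$ on $\mathcal G$.

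**Step 2: the choice of $\tau_k$.** We use a leave-one-out fixed-point argument of the kind that goes back to Marchenko and Pastur (1967). Put
$$G=a^2s_u\sum_{l<J}v_lv_l^\top,\qquad f_{k,\tau}(x)=\Big\{k-\frac{\min(x,1/4)}{1+\tau\rho}\Big\}^{-1}\quad(x\ge0).$$
This function takes values in $\mathcal I_k$, is nondecreasing in $x$, and is 1-Lipschitz in $\tau$. Therefore
$$F_k(\tau)=r^{-1}\mathbb E\,\mathrm{tr}f_{k,\tau}(G)$$
has a fixed point in $\mathcal I_k$. Choose a multiple $\tau_k\in\mathcal I_k$ of $1/r$ within $1/r$ of that point. Then $|F_k(\tau_k)-\tau_k|\le2/r$. Write $Q_k=f_{k,\tau_k}(G)$.

By eigenvalue interlacing, replacing one $v_l$ changes $\mathrm{tr}\,Q_k$ by at most one. The Efron–Stein inequality gives $\mathrm{Var}(\mathrm{tr}\,Q_k)\le r$, and so
$$\mathbb E(r^{-1}\mathrm{tr}\,Q_k-\tau_k)^2\le5/r .$$
Moreover $0\le f_{k,\tau}(x)-1/k\le\min(1,2x)$, which implies
$$r^{-1}\sum_i\{(Q_k)_{ii}-1/k\}^2\le2r^{-1}\mathrm{tr}\,G\le\rho/s_u .$$

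The vector $v_J$ is independent of $Q_k$. Given $Q_k$, the form $v_J^\top Q_kv_J$ has mean $s_v\mathrm{tr}(Q_k)/r$, and its diagonal and off-diagonal parts are uncorrelated. The diagonal part is a sum of $s_v$ diagonal entries sampled without replacement, so its variance is at most $s_v\rho/s_u$. Because the signs are independent, the off-diagonal part has variance at most $2(s_v/r)^2\|Q_k\|_F^2\le4s_v^2/r$.

Define $\delta_k=a^2s_u|v_J^\top Q_kv_J-\tau_ks_v|$. The preceding bounds and (4.1) give
$$n\,\mathbb E\delta_k^2\le na^4s_u^2\Big(\frac{s_v\rho}{s_u}+\frac{9s_v^2}r\Big)=\rho^2\Big(na^2+\frac{9n}r\Big)\le\rho^2(\log p+9)=o(1). \tag{S.6}$$

**Step 3: inserting the unknown pair.** The procedure draws the pairs $(u_l,v_l)$, $l<J$, itself. At least $r/2\ge q$ coordinates of $\mathcal T$ remain unused.

It assigns the columns of $Y$ to unused coordinates by a uniform injection, whose image we call $\mathcal P$. It assigns the rows of $Y$ to $\mathcal H$ by a uniform bijection. It then multiplies all rows and columns by independent random signs.

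Let $(u_J,v_J)$ be the image of $(u,v)$ under these operations. The $J$ pairs now have exactly the law of Step 1. Let $\omega$ denote all the random choices made so far. Given $\omega$, the relabelled input is $Y=av_Ju_J^\top+\sigma Z$, with $Z$ standard normal. Here and below, vectors are restricted or padded with zeros as needed.

Let $\Omega_k^0$ be the matrix (S.4) built from the first $J-1$ pairs, with the coordinates in $\mathcal P$ deleted. It is known to the procedure. On $\mathcal G$, its inverse satisfies $\Sigma_k^0\preceq2I$. Each $u_l$, $l<J$, is an eigenvector of the lower right block with eigenvalue $1+\tau_k\rho$. On $\mathcal G$, the Schur complement formula therefore gives
$$(\Sigma_k^0)_{\mathcal{HH}}=\{kI-G/(1+\tau_k\rho)\}^{-1}=Q_k. \tag{S.7}$$

**Step 4: generating the two samples.** If a matrix below that must be positive semidefinite or invertible is not, the procedure returns zero. Draw standard normal matrices $X\in\mathbb R^{2n\times q}$ and $Z'\in\mathbb R^{2n\times r}$. By (F2), $\|X\|\le4\sqrt n$ except with probability $e^{-n/2}$. In that case $\sigma^2XX^\top\preceq I/2$, and we form
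$$\Xi=XY^\top+(I/2-\sigma^2XX^\top)^{1/2}Z'.$$
Given $\omega$ and $X$, the entries of $\Xi-aXu_Jv_J^\top$ are independent $N(0,1/2)$. Up to total variation $e^{-n/2}$, the $2n$ rows of $(X,\Xi)$ are therefore independent copies of $(x,\xi)$, where
$$x\sim N(0,I_q),\qquad\xi\mid x\sim N\{a(u_J^\top x)v_J,\ I/2\}.$$

Allot $n$ rows to each class. For each row in class $k$, draw a fresh standard normal vector $z$ and put
$$y=-\Sigma_k^0\xi+\big(\Sigma_k^0-\tfrac12\Sigma_k^0\Pi\Sigma_k^0\big)^{1/2}z,$$
where $\Pi$ projects onto the coordinates in $\mathcal H$. The square root exists on $\mathcal G$, since $\Sigma_k^0\preceq2I$. The simulated observation equals $x$ on $\mathcal P$ and $y$ elsewhere.

We have $y\mid x\sim N\{-a(u_J^\top x)\Sigma_k^0v_J,\ \Sigma_k^0\}$. By (S.7), minus twice the joint log density is, up to a constant,
$$\|x\|^2+y^\top\Omega_k^0y+2a(v_J^\top y)(u_J^\top x)+a^2(v_J^\top Q_kv_J)(u_J^\top x)^2 .$$
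The simulated precision matrix is thus
$$\Omega_k+a^2(v_J^\top Q_kv_J-\tau_ks_v)\,u_Ju_J^\top ,$$
which lies at Frobenius distance $\delta_k$ from $\Omega_k$.

Fix $\omega\in\mathcal G$. By (F4) and Pinsker's inequality, the simulated samples are within total variation $e^{-n/2}+C\sqrt n(\delta_1+\delta_2)$ of exact samples from (S.4). The bound is trivial if some $\delta_k>1/4$. By (S.6), its expectation over $\omega$ is $o(1)$.

**Step 5: reading off the answer.** Apply $\hat\nabla$ to the simulated samples. Round the entries of $-\hat\nabla_{\mathcal{PP}}/\theta$ to the nearest integers, and undo the signs and relabelling. This defines $\hat U$. By (S.5), $\nabla_{\mathcal{PP}}=-\theta u_Ju_J^\top$, so an entry can be rounded wrongly only if it is counted in $\mathcal N$.

Let $\mathcal N_l$ be the number of entries counted in $\mathcal N$ whose column lies in ${\rm supp}(u_l)$. The supports are disjoint, so $\sum_l\mathcal N_l\le\mathcal N$. The matrices (S.4) and the event $\mathcal G$ are symmetric in the $J$ exchangeable pairs. For exact samples, it follows that
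$$\mathbb E(\mathcal N_J\mathbf 1_{\mathcal G})\le J^{-1}\sup_\Theta\mathbb E\mathcal N\le s_u^2/200 .$$
Markov's inequality gives $\mathrm{pr}(\mathcal G,\ \mathcal N_J>s_u^2/10)\le1/20$. Adding $\mathrm{pr}(\mathcal G^c)$ and the error from Step 4, the procedure fails with probability at most $1/20+o(1)$. All the $o(1)$ terms are uniform in $(u,v)$ and in the parameters satisfying (4.1). ∎

### S4. Proof of Theorem 3

Since $\psi_{\rm stat}\le M^2\lambda^2+\min(d\lambda^2,M\lambda)$, it suffices to bound the risk below by a multiple of each term. In both parts $a=c_0\lambda$, where $c_0>0$ is a small constant.

**The term $M^2\lambda^2$.** Take $q=s_u=2$ and $s_v=\lfloor M/(4\lambda)\rfloor$. Since $M\lambda\log p\le1$, (4.1) holds for $c_0\le1/10$.

In (4.2), let $u$ be $(1,1)^\top$ or $(1,-1)^\top$, and let $v$ be uniform. Let $v'$ be an independent copy of $v$. For either $u$, the chi-square divergence of the law of $Y$ from that of $\sigma Z$ satisfies
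$$1+\chi^2=\mathbb E\exp(72na^2\,v^\top v')\le\exp\big(s_v^2\,p^{72c_0^2}/r\big).$$
Here we bounded $v^\top v'$ by the overlap of the supports and used (F3). Now $s_v^2\le nM^2\le p^{1-\gamma}$, so $\chi^2=o(1)$ if $72c_0^2\le\gamma/2$. The two laws of $Y$ are therefore at total variation distance $o(1)$.

Since $s_u^2/10<1$, the procedure of Proposition 1 would recover $uu^\top$ exactly with probability $0.9$ under each law. This is impossible. Hence every estimator has $\sup_\Theta\mathbb E\mathcal N>p/1200$. As $a^2s_v\ge c_0^2M\lambda/8$, we obtain
$$R(\hat\nabla)\ge cM^2\lambda^2,\qquad\sup_\Theta\mathbb E\|\hat\nabla-\nabla\|_1\ge cpM\lambda. \tag{S.8}$$

**The term $\min(d\lambda^2,M\lambda)$.** Let $b=\lfloor\min(d,M/\lambda)\rfloor$, so that $1\le b\le\sqrt p$. Choose $b$ disjoint groups of $g=\lfloor r/b\rfloor\ge p^{1/3}$ rows of an $r\times r$ matrix $B$. Call the intersection of a group with a column a cell. In each of the $rb$ cells, independently place one entry $\pm a$ with uniform position and sign. All other entries are zero. Set
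$$\Omega_1=I,\qquad\Omega_2=\begin{pmatrix}I&B\\B^\top&I\end{pmatrix}.$$
Then $\nabla$ has $2rb\le dp$ nonzero entries.

Apply the second part of (F1) with $K=a\le c_0/\log p$ and $V=2a^2b\le2c_0^2/\log p$. For small $c_0$ it gives $\|B\|\le1/8$ with probability $1-o(1)$. By (F3), with probability $1-o(1)$ all rows and columns of $B$ have $\ell_1$ norm at most $a(4b+2\log p)\le M/4$.

For a cell $t$, let $\mathcal G_t$ be the event that $B$, with that cell set to zero, has norm at most $1/4$ and row and column $\ell_1$ norms at most $M/4$. This event depends only on the other cells and has probability at least $1/2$. On $\mathcal G_t$, every way of filling the cell gives a point of $\Theta$.

Condition on other cells for which $\mathcal G_t$ holds, and on the sign in cell $t$. By (F4), the $g$ positions give laws with pairwise divergences at most $16na^2=16c_0^2\log p$. For small $c_0$, Fano's inequality shows that every guess of the position errs with probability at least $1/2$. The candidates are $\sqrt2a$ apart, so the conditional expected squared error on the cell is at least $a^2/4$. Summing over cells gives
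$$pR(\hat\nabla)\ge rba^2/8\ge cp\min(d\lambda^2,M\lambda).\qquad∎$$

### S5. Proof of Theorem 4

Let $d_*=\min(d,\sqrt n/M)$. Then
$$\psi_{\rm poly}\le d_*M^2\lambda^2,\qquad\min(s_qM\lambda,p)\le pd_*M\lambda. \tag{S.9}$$
Suppose one of the asserted inequalities fails along a subsequence. By (S.8) and (S.9), $d_*>n^{\epsilon/2}$ for all large $n$ in that subsequence. We construct a test that contradicts Hypothesis PC.

**Parameters.** Put $\eta=\min(\epsilon/4,\gamma/2)$ and
$$\kappa=\lfloor M\sqrt n\rfloor,\quad\nu=\lceil\kappa^2n^\eta\rceil,\quad q=\lfloor d_*\kappa\rfloor,\quad\zeta=1/\log n,\quad a=\sigma\zeta .$$
Condition 3 gives $\kappa\le n$ and $q\le n\le\nu\le r$. It follows that $\log\kappa/\log\nu\le1/(2+\eta)$, and that $p$ is polynomial in $\nu$.

Let $V_1$ be the first $q$ vertices of the graph and $V_2$ the rest. If a clique is planted, let $S_1$ and $S_2$ be its two parts, with sizes $s_u$ and $s_v=\kappa-s_u$. The variable $s_u$ is hypergeometric with mean $(1+o(1))d_*n^{-\eta}$, and $d_*n^{-\eta}\ge n^{\epsilon/4}$. Hence, with probability $1-o(1)$,
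$$d_*n^{-\eta}/2\le s_u\le2d_*n^{-\eta},\qquad\kappa/2\le s_v\le\kappa. \tag{S.10}$$

For such sizes, $as_v\le M/(6\log n)$, and both $\rho$ and $as_u$ are at most $n^{-\eta}$. Thus (4.1) holds. Also $a^2s_v\ge cM/(\sqrt n\log^2n)$, and
$$\mathcal N\le\min\Big\{\frac{36\|\hat\nabla-\nabla\|_F^2}{(a^2s_v)^2},\ \frac{6\|\hat\nabla-\nabla\|_1}{a^2s_v}\Big\}.$$
Whichever inequality of the theorem fails, (S.9) now gives
$$\sup_\Theta\mathbb E\mathcal N\le Cn^{-\epsilon}pd_*(\log p)(\log n)^4=o(ps_u).$$
So Proposition 1 applies to all sizes in (S.10).

**From the graph to (4.2).** We use a version of the map of Ma and Wu (2015). Let $\varphi$ be the standard normal density. Let $g_1$ be the density of $N(\zeta,1)$ conditioned to be at most $1/(2\zeta)$. Then $g_1\le(1+o(1))e^{1/2}\varphi\le2\varphi$, so $g_0=2\varphi-g_1$ is also a density.

Replace each entry $A_{ij}$ of the $V_2\times V_1$ adjacency matrix by an independent draw from $g_{A_{ij}}$. Rejection sampling from $\varphi$ succeeds with probability $1/2$ per trial, so $n$ trials per entry suffice with probability $1-o(1)$. Append standard normal rows to reach $r$ rows, and multiply the matrix by $\sigma$.

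Condition on the clique. Before scaling, the entries outside $S_2\times S_1$ are independent $N(0,1)$ variables, and those inside have density $g_1$. The scaled matrix is therefore within total variation
$$\kappa^2\,\mathrm{pr}\{N(\zeta,1)>1/(2\zeta)\}+o(1)=o(1)$$
of (4.2), with $u$ and $v$ the indicators of $S_1$ and $S_2$.

**The test.** Run the procedure of Proposition 1 for every $s_u$ allowed by (S.10) and every pair $(\tau_1,\tau_2)\in\mathcal I_1\times\mathcal I_2$ of multiples of $1/r$. This takes polynomial time. For each output $\hat U$ and each column $j$, form $\hat S=\{i\in V_1:\hat U_{ij}=1\}$. Declare a clique if some such set has both of the following properties:

- $|\hat S|\ge\log^2\nu$;
- at least $\log^2\nu$ vertices of $V_2$ are each adjacent to at least three quarters of $\hat S$.

Under $G(\nu,1/2)$, a declaration requires disjoint vertex sets of sizes $i,j\ge\log^2\nu$ with edge density at least $3/4$ between them. By Hoeffding's inequality, this has probability at most
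$$\sum_{i,j\ge\log^2\nu}\nu^{i+j}e^{-ij/8}=o(1).$$

Under $G(\nu,1/2,\kappa)$, consider the run with the correct $s_u,\tau_1,\tau_2$. With probability at least $0.9-o(1)$, some column $j\in S_1$ gives $|\hat S\triangle S_1|\le s_u/10$. Then $|\hat S|\ge0.9s_u\ge\log^2\nu$. Moreover, each of the $s_v\ge\log^2\nu$ vertices of $S_2$ is adjacent to a fraction at least $9/11$ of $\hat S$. The test therefore declares a clique.

The two error probabilities sum to at most $0.1+o(1)$, which contradicts Hypothesis PC. ∎
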